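\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{A Short Proof of the Exact-Data Criterion for Cooperative Output Regulation with Unknown Network Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ren, Hao, Sun, Wang and Chen characterized the exact data that are informative for cooperative output regulation of a continuous-time linear multi-agent system. In their setting the exosystem has no stable modes, and the unknown graph has a spanning tree rooted at the leader and known bounds on its nonzero Laplacian entries. This paper gives a short, self-contained proof of their criterion. Necessity is read off from a single model consistent with the data, namely the true plant with its unexcited input directions disconnected. As in the original proof, the stabilizing gain is understood to be common to all consistent models. This requirement can be replaced by full row rank of the state data, but it cannot simply be dropped. The coupling gain is found from one power of a stochastic matrix, which also lowers the original threshold by the factor $2^{N-1}$ for $N$ followers.
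\end{abstract}

\begin{IEEEkeywords}
Data informativity, cooperative output regulation, multi-agent system, unknown network topology, generalized inverse.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{ooperative} output regulation asks a network of followers to track references and reject disturbances produced by an exosystem that only some of them observe. For known models, it was solved in \cite{su} by combining a distributed observer with the regulator equations of \cite{francis}. For unknown models, feedback gains can be computed directly from data \cite{depersis}, and the informativity framework of \cite{vw} determines when this is possible even though the data do not identify the plant.

Informativity for regulation was characterized for one discrete-time system in \cite{trentelman} and for discrete-time output synchronization in \cite{jiao}, in both cases with known output matrices. Ren \emph{et al.} \cite{ren} treated continuous-time followers with unknown state and output matrices on an unknown graph. Their main result \cite[Theorem 5]{ren} says that exact data are informative if and only if each follower has a stabilizing right inverse of its state data and a solution of two data-driven regulator equations. It is completed by \cite[Theorem 3]{ren}, which supplies a coupling gain without using the graph.

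The proof in \cite{ren} has three substantial ingredients. The first is the image inclusion of \cite[Lemma 15]{vw}, which is proved there by a spectral limit, a nilpotency argument and duality. The second is another duality argument, which presupposes one solution of the regulator equations shared by all consistent models. In \cite{jiao}, such a solution is required by definition. In \cite{trentelman}, its possible absence is handled by a case distinction and a spectral decomposition of the exosystem. The third ingredient is an eigenvalue estimate assembled from an $M$-matrix inequality, cofactor bounds, Gerschgorin's theorem and the matrix tree theorem.

This paper proves both theorems without these ingredients. Its contributions are as follows.
\begin{itemize}
\item Both necessary conditions are obtained from one consistent model. A stabilizing gain and a regulator solution of that model, multiplied by one fixed matrix, are the two objects required by the criterion.
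\item The same argument settles the role of the quantifiers. When the state data have full row rank, one controller serves all consistent models as soon as each of them is stabilizable and has a regulator solution of its own.
\item The eigenvalue estimate is proved by following a path from the leader to each follower, and the resulting bound is $2^{N-1}$ times that of \cite{ren}.
\end{itemize}

Several of the tools are known. Models built from the Moore--Penrose inverse of the data are standard \cite{depersis,zhang}, and unfavorable consistent models are constructed mode by mode in the proof of \cite[Theorem 8]{vw}. The step that appears to be new is the choice of a generalized inverse for which one model decides the whole problem. The sufficiency calculation is the usual one \cite{su,vw,trentelman,ren}. Estimating powers of a stochastic matrix along paths is classical for Markov chains and consensus; see \cite{seneta,angeli}. The separate noisy-data results of \cite{ren} are not considered.

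Section II fixes the notation, and Section III states the problem. Section IV contains the proofs. Examples and conclusions follow in Sections V and VI.

\section{PRELIMINARIES}
\subsection{Notation}
Matrices are real unless stated otherwise. The spectrum, image and largest absolute row sum of $A$ are written $\sigma(A)$, $\im A$ and $\|A\|_\infty$. The symbol $\col$ stacks its arguments vertically, and $\otimes$ is the Kronecker product. A right inverse of $X$ is any $X^+$ with $XX^+=I$. A matrix is Hurwitz if all its eigenvalues have negative real part.

\subsection{Graph Theory}
The graph $\mathcal G$ has a leader $0$ and followers $1,\dots,N$. The weight $a_{ij}\ge0$ is positive exactly when there is an edge from $j$ to $i$. There are no self-loops, and no edge enters the leader. The Laplacian has entries $\mathcal L_{ii}=\sum_{j=0}^N a_{ij}$ and $\mathcal L_{ij}=-a_{ij}$ for $i\ne j$, so that
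\[
\mathcal L=\begin{bmatrix}0&0\\-\col(a_{10},\dots,a_{N0})&H\end{bmatrix}.
\]

\subsection{Orthogonal Polynomial Basis}
In \cite{ren}, a signal is recorded by finitely many of its coefficients in an orthogonal polynomial basis, arranged as the columns of a matrix. Differentiating the truncated expansion multiplies this matrix on the right by a known square matrix $\mathcal D_{11}$. No other property of the basis is needed here.

\section{PROBLEM FORMULATION}
The exosystem and the followers are
\begin{equation}\label{plant}
\begin{aligned}
\dot v&=Sv,\\
\dot x_i&=A_ix_i+B_iu_i+E_iv,\\
e_i&=C_ix_i+D_iu_i+F_iv,\qquad i=1,\dots,N,
\end{aligned}
\end{equation}
with $v\in\mathbb R^q$, $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $e_i\in\mathbb R^p$. The matrices $S,E_i,F_i$ are known, while $A_i,B_i,C_i,D_i$ are not. The next three hypotheses are Assumptions 2--4 of \cite{ren}.

\begin{assumption}\label{a1}
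Every $s\in\sigma(S)$ satisfies $\re s\ge0$.
\end{assumption}
\begin{assumption}\label{a2}
Every follower can be reached from the leader along a directed path of $\mathcal G$.
\end{assumption}
\begin{assumption}\label{a3}
Every nonzero entry of $\mathcal L$, on or off the diagonal, has modulus in a given interval $[\varepsilon_1,\varepsilon_2]$ with $\varepsilon_1>0$.
\end{assumption}

With $\eta_0=v$, the distributed controller is
\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=K_{1i}x_i+K_{2i}\eta_i,\\
\dot\eta_i&=S\eta_i+\mu\textstyle\sum_{j=0}^Na_{ij}(\eta_j-\eta_i).
\end{aligned}
\end{equation}
The closed-loop matrix $A_C$ of the states $x_i$ and $\eta_i$, $i\ge1$, is block triangular. Its diagonal blocks are the matrices $A_i+B_iK_{1i}$ and
\[
A_\eta=I_N\otimes S-\mu H\otimes I_q .
\]

Let $X_i,U_i,\Im_i,V$ be the coefficient matrices of $x_i,u_i,e_i,v$ in an experiment, and put
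\[
Z_i=X_i\mathcal D_{11}-E_iV,\qquad Y_i=\Im_i-F_iV .
\]
The models consistent with the data form the set
\[
\Sigma_i=\left\{\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}:
\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}\begin{bmatrix}X_i\\U_i\end{bmatrix}=\begin{bmatrix}Z_i\\Y_i\end{bmatrix}\right\}.
\]
Throughout, the data are \emph{exact}, meaning that the true model of follower $i$ lies in $\Sigma_i$.

\begin{problem}\label{prob}
Without knowing $\mathcal G$, choose $K_{1i}$, $K_{2i}$ and $\mu$ so that, for every choice of models from $\Sigma_1,\dots,\Sigma_N$, the matrix $A_C$ is Hurwitz and all $e_i(t)$ tend to zero from every initial state.
\end{problem}

Informativity is defined in \cite[Definitions 2 and 3]{ren} through the transmission zero condition
\begin{equation}\label{zero}
\operatorname{rank}\begin{bmatrix}A_i-sI&B_i\\C_i&D_i\end{bmatrix}=n_i+p\quad\text{for all }s\in\sigma(S)
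\end{equation}
and the regulator equations
\begin{equation}\label{reg}
\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}\begin{bmatrix}\Pi_i\\\Gamma_i\end{bmatrix}=\begin{bmatrix}\Pi_iS-E_i\\-F_i\end{bmatrix}.
\end{equation}

\begin{definition}\label{def}
The data are \emph{informative for cooperative output regulation} if both of the following hold.
\begin{itemize}
\item[(i)] Some $K_{1i},K_{2i},\mu$ make $A_C$ Hurwitz for every choice of models from $\Sigma_1,\dots,\Sigma_N$.
\item[(ii)] For each $i$, either every model in $\Sigma_i$ satisfies \eqref{zero}, or every model in $\Sigma_i$ has a solution of \eqref{reg}, which may depend on the model.
\end{itemize}
\end{definition}

\begin{remark}
The gains in (i) are common to all models, as they are in \cite[Lemma 4]{ren} and in the proofs based on that lemma. The wording of \cite[Definition 2]{ren} also allows gains that depend on the model. Remark \ref{weak} covers that reading.
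\end{remark}

The first alternative in (ii) implies the second. This is classical \cite[Chapter 1]{huang}, and the proof is recalled for completeness.

\begin{lemma}\label{classical}
A model satisfying \eqref{zero} has a solution of \eqref{reg}.
\end{lemma}
\begin{proof}
After a complex change of basis, $S$ is upper triangular. The $k$th column of \eqref{reg} is then a linear system for the $k$th column of $\col(\Pi_i,\Gamma_i)$ whose right-hand side involves only earlier columns. Its matrix is the surjective matrix in \eqref{zero} with $s=S_{kk}$. Solve these systems in order, return to the original basis, and take real parts.
\end{proof}

\section{MAIN RESULT}
The first subsection constructs the model on which necessity rests. The second selects $\mu$, and the third proves the criterion. The index $i$ is omitted when only one follower is involved.

\subsection{A test model}
\begin{lemma}\label{test}
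If $X$ has full row rank, there is a matrix $G$ with
\begin{equation}\label{G}
XG=\begin{bmatrix}I_n&0\end{bmatrix},\qquad
\begin{bmatrix}A^\circ&B^\circ\\C^\circ&D^\circ\end{bmatrix}:=\begin{bmatrix}Z\\Y\end{bmatrix}G\in\Sigma .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Psi=\col(X,U)$ and choose a basis $\Psi g_1,\dots,\Psi g_r$ of $\im\Psi$. Since $X$ is surjective, it can be completed to a basis of $\mathbb R^{n+m}$ by vectors of the form $\col(0,u)$. Let $G$ send each $\Psi g_k$ to $g_k$ and each added vector to $0$. Then $XG$ and $[\,I_n\ \ 0\,]$ agree on this basis, and $\Psi G\Psi=\Psi$. If $\Theta$ is the true model, then
\[
\col(Z,Y)\,G\Psi=\Theta\Psi G\Psi=\Theta\Psi=\col(Z,Y),
\]
which is the required consistency.
\end{proof}

The \emph{test model} in \eqref{G} agrees with the true plant on $\im\Psi$ and does not respond to the added input directions. The Moore--Penrose inverse of $\Psi$ would also give a consistent model, but it violates the first identity in \eqref{G} already for $X=U=1$.

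\subsection{Unknown network topology}
The next theorem contains \cite[Theorem 3]{ren}, where $(2\varepsilon_2)^{N-1}$ stands in place of $\varepsilon_2^{N-1}$.

\begin{theorem}\label{graph}
Under Assumptions \ref{a1}--\ref{a3}, every $\lambda\in\sigma(H)$ satisfies $\re\lambda\ge\varepsilon_1^N/(N\varepsilon_2^{N-1})$, and $A_\eta$ is Hurwitz whenever
\begin{equation}\label{mu}
\mu>\frac{N\varepsilon_2^{N-1}}{\varepsilon_1^N}\max_{s\in\sigma(S)}\re s .
\end{equation}
\end{theorem}
\begin{proof}
Put $\rho=\varepsilon_1/\varepsilon_2\le1$. The matrix $W=I-\mathcal L/\varepsilon_2$ is nonnegative with row sums $1$. Moreover, $W_{00}=1$, and $W_{ij}\ge\rho$ whenever $a_{ij}>0$. A path of length at most $N$ leads from $0$ to each follower $i$, so $(W^N)_{i0}\ge\rho^N$. The follower block of $W^N$ is $(I-H/\varepsilon_2)^N$. Hence, by Bernoulli's inequality,
\[
|1-\lambda/\varepsilon_2|^N\le\|(I-H/\varepsilon_2)^N\|_\infty\le1-\rho^N\le\Big(1-\frac{\rho^N}{N}\Big)^{N}.
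\]
Thus $\re\lambda\ge\varepsilon_2\rho^N/N$, as claimed. The eigenvalues of the Kronecker sum $A_\eta$ are $s-\mu\lambda$ with $s\in\sigma(S)$ and $\lambda\in\sigma(H)$. Under \eqref{mu}, their real parts are negative.
\end{proof}

\subsection{The cooperative output regulation}
The equivalence of (a) and (c) below, with the formula for $K_{2i}$, is \cite[Theorem 5]{ren}.\footnote{The stability condition is printed there with the infinite differentiation matrix $\mathcal D_b$. The dimensions require its block $\mathcal D_{11}$, as in \cite[Theorem 1]{ren}.}

\begin{theorem}\label{main}
Let the data be exact and let Assumptions \ref{a1}--\ref{a3} hold. Take any $\mu$ for which $A_\eta$ is Hurwitz, for instance one satisfying \eqref{mu}. The following are equivalent.
\begin{itemize}
\item[(a)] The data are informative for cooperative output regulation.
\item[(b)] For each $i$, the matrix $X_i$ has full row rank, and every model in $\Sigma_i$ is stabilizable and has a solution of \eqref{reg}.
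\item[(c)] For each $i$, there are a right inverse $X_i^+$ with $Z_iX_i^+$ Hurwitz and a matrix $M_i$ with
\begin{equation}\label{data}
Z_iM_i=X_iM_iS-E_i,\qquad Y_iM_i=-F_i .
\end{equation}
\end{itemize}
For any $X_i^+$ and $M_i$ as in (c), the gains
\begin{equation}\label{gains}
K_{1i}=U_iX_i^+,\qquad K_{2i}=(U_i-K_{1i}X_i)M_i
\end{equation}
achieve both objectives of Problem \ref{prob}.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): In view of Lemma \ref{classical}, only the rank needs proof. Suppose $\xi^TX=0$. Replacing $A$ by $A+\tau\xi\xi^T$ keeps a model consistent. A Hurwitz matrix has negative trace, so the common gain satisfies
\[
\operatorname{tr}(A+BK_1)+\tau\,\xi^T\xi<0\quad\text{for all }\tau\in\mathbb R .
\]
Therefore $\xi=0$.

(b)$\Rightarrow$(c): Take a stabilizing gain $K$ and a solution $(\Pi,\Gamma)$ of \eqref{reg} for the test model, and set
\[
X^+=G\begin{bmatrix}I\\K\end{bmatrix},\qquad M=G\begin{bmatrix}\Pi\\\Gamma\end{bmatrix}.
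\]
The first identity in \eqref{G} gives $XX^+=I$ and $XM=\Pi$. The second gives $ZX^+=A^\circ+B^\circ K$, which is Hurwitz, together with $ZM=\Pi S-E$ and $YM=-F$.

(c)$\Rightarrow$(a): Use the gains \eqref{gains}. Every consistent model satisfies $A+BK_1=(AX+BU)X^+=ZX^+$, so $A_C$ is Hurwitz. By \eqref{data}, the pair $\Pi=XM$, $\Gamma=UM$ solves \eqref{reg} for every consistent model.

Finally, this pair satisfies $\Gamma=K_1\Pi+K_2$. With $z_i=x_i-\Pi_iv$, $\delta_i=\eta_i-v$ and $\delta=\col(\delta_1,\dots,\delta_N)$, Equations \eqref{plant}, \eqref{ctrl} and \eqref{reg} give $\dot\delta=A_\eta\delta$ and
\begin{align*}
\dot z_i&=(A_i+B_iK_{1i})z_i+B_iK_{2i}\delta_i,\\
e_i&=(C_i+D_iK_{1i})z_i+D_iK_{2i}\delta_i .
\end{align*}
This autonomous system has the Hurwitz state matrix $A_C$, so $e_i(t)\to0$.
\end{proof}

The proof of the criterion is now complete. The rest of this section relates it to the other possible meanings of informativity.

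\begin{remark}\label{weak}
Suppose that the gains in Definition \ref{def}(i) may depend on the model. By Theorem \ref{graph} and Lemma \ref{classical}, informativity then amounts to (b) without the rank requirement. Condition (c) is therefore still sufficient, and it is necessary whenever all $X_i$ have full row rank. Without that rank condition, necessity is false under this reading, as Example \ref{ex2} shows.
\end{remark}

One may instead call the data informative when Problem \ref{prob} is solvable. By Theorem \ref{main} and the classical argument of \cite{francis} recalled next, this gives the same notion as Definition \ref{def}.

\begin{proposition}
Under Assumption \ref{a1}, if a controller \eqref{ctrl} achieves both objectives of Problem \ref{prob}, then the data are informative.
\end{proposition}
\begin{proof}
Condition (i) is immediate. For a consistent model, $A+BK_1$ and $S$ have disjoint spectra, so the Sylvester equation $\Pi S=(A+BK_1)\Pi+BK_2+E$ has a solution. Put $\Gamma=K_1\Pi+K_2$ and $R=C\Pi+D\Gamma+F$. Along the trajectories with $x=\Pi v$ and all $\eta_j=v$, the error is $Rv$. Hence $R\exp(St)\to0$. Make $S$ upper triangular over $\mathbb C$. If $r_k$ were the first nonzero column of $R$ in that basis, the $k$th column of $R\exp(St)$ would be $r_k\exp(S_{kk}t)$, which does not tend to zero. Thus $R=0$, and \eqref{reg} holds.
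\end{proof}

\section{NUMERICAL EXAMPLES}
The first two examples have one follower, $S=0$, and signals of degree at most one. Their data are exact in the Chebyshev basis $(1,t)$, for which $\mathcal D_{11}=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$. Subscripts in these two examples denote components.

\begin{example}
Let $\dot x=u_1+u_2$ and $e=x-v$, and record $x=t$, $u=\col(1,0)$, $v=1$. Then $X=Y=[\,0\ \ 1\,]$, $Z=[\,1\ \ 0\,]$, and
\[
\Sigma=\left\{\begin{bmatrix}0&1&b\\1&0&d\end{bmatrix}:b,d\in\mathbb R\right\},\qquad
G=\begin{bmatrix}0&1&0\\1&0&0\end{bmatrix}.
\]
The test model has $b=d=0$. It admits $K=\col(-1,0)$, $\Pi=1$ and $\Gamma=0$. These give $X^+=\col(-1,1)$, $M=\col(0,1)$ and the control $u=\col(\eta-x,0)$.

The true plant also has the regulator solution $\Pi=1$, $\Gamma=\col(1,-1)$, for which $\col(\Pi,\Gamma)\notin\im\col(X,U)$. The image inclusion used in the proof of \cite[Theorem 5]{ren} thus needs a solution common to all models. The proof above accepts any solution for the test model.
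\end{example}

\begin{example}\label{ex2}
This example adapts \cite[Example 14]{vw}. Let $\dot x=u_1+v_2$ and $e=u_2-v_1$, and record $x=0$, $u=\col(-1,t)$, $v=\col(1,1)$. The consistent models have $B=[\,1\ \ 0\,]$, $D=[\,0\ \ 1\,]$ and arbitrary $A,C\in\mathbb R$. Each of them is stabilizable and satisfies \eqref{zero}. Yet $X=0$ has no right inverse, so the rank requirement in (b) cannot be removed.
\end{example}

\begin{example}
In \cite[Example 1]{ren}, $N=4$, $\varepsilon_1=5$ and $\varepsilon_2=12$. Theorem \ref{graph} raises the eigenvalue bound from $0.0113$ to $0.0904$. In the exact-data simulation of \cite{ren}, $N=4$, $\varepsilon_1=2$, $\varepsilon_2=4$ and $S=I_2$. There, \eqref{mu} requires $\mu>16$ instead of $\mu>128$.
\end{example}

\section{CONCLUSION}
The exact-data criterion of \cite{ren} has been proved by elementary linear algebra. A trace shows that the state data have full row rank, a completed basis produces the test model, and that model supplies both the stabilizing right inverse and the solution of the data-driven regulator equations. A path estimate then gives one coupling gain for all graphs satisfying Assumptions \ref{a2} and \ref{a3}. The construction of the test model relies on exact data, and no counterpart for noisy data is claimed.

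\end{document}
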